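# The Price of Scoring Arms Without a Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling based on Deep Representation (TSDR) has a practical variant, TSDR-P, that replaces the design matrix by the round counter. Each arm is then scored from its own representation, its own predicted reward, and noise that ignores the past. We ask how small the regret of *any* rule of this kind can be. Suppose that rewards are linear in a fixed $d$-dimensional representation, predictions come from ridge regression, scores are nondecreasing in the prediction, and each round offers at most $K$ arbitrary arms. We prove that for all $d,K,T\ge2$ the minimax regret over $T$ rounds is
$$\min\{\sqrt{KT},\ T^{d/(d+2)}\},$$
up to factors polynomial in $d$ and $\log T$. With an unrestricted number of arms, such rules can therefore attain $\tilde{\mathcal O}(\sqrt T)$ regret in dimension two and in no higher dimension. An optimal rule rounds the predictions at a random scale and breaks ties with a normalized random projection. The lower bound rests on a one-sided inequality for the Radon transform. It also gives a weaker bound, $\tilde\Omega(T^{1-2/d})$ for $T$ arms with contexts of fixed dimension $d\ge3$, for trained networks whose weights stay fixed until the first nonzero reward.

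## 1 Introduction

A contextual bandit algorithm must decide which arms are worth trying. For linear rewards there are two standard sources of guidance. The first is the past: optimism and Thompson Sampling measure the novelty of an arm with the design matrix of the arms played so far [2, 3]. The second is the present: an algorithm can inspect all currently available arms and compute an experimental design on them [4, 5]. Either source gives $\tilde{\mathcal O}(\mathrm{poly}(d)\sqrt T)$ regret, however many arms there are.

The algorithm TSDR-P [1] uses neither. It adds Gaussian noise to each prediction, with variance proportional to the squared norm of the arm's representation divided by $t$. This suits a ranking system, which scores its candidates one at a time and returns the best. The authors of [1] report a successful deployment, and they leave open whether the design matrix is needed for $\sqrt T$ regret.

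A failure of TSDR-P might only reflect its choice of noise. One could try heavier tails, another schedule, correlations between arms, or a nonadditive score. We therefore ask about the whole design: *what is the best regret attainable when each arm is scored separately and the past enters only through its prediction?* We call such rules *history-free*.

We answer this question for a fixed representation, ridge predictions, and scores nondecreasing in the prediction. The rate is $\min\{\sqrt{KT},T^{d/(d+2)}\}$, up to factors polynomial in $d$ and $\log T$. Until $K$ reaches $T^{(d-2)/(d+2)}$, a history-free rule pays for every arm, as in an unstructured bandit. Beyond that point the geometry helps, but it restores $\sqrt T$ only when $d=2$. In dimension three, $T^{1/5}$ arms already force regret of order $T^{3/5}$, up to logarithms.

Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 states the matching bounds. Section 5 draws consequences for TSDR-P and for trained representations. Section 6 reviews earlier work, and Section 7 concludes. All proofs are in Appendix A.

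## 2 Preliminaries

Let $d,K,T\ge2$ be integers, let $L=\lceil\log_2T\rceil$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Except in Section 5.2, the representation is fixed, and we identify an arm with its representation $x\in\mathbb B$. An environment has a parameter $\theta\in\mathbb B$. At round $t$ it offers a nonempty set $\mathcal A_t\subset\mathbb B$ of at most $K$ arms, which may depend on earlier arms and rewards. The learner plays $x_t\in\mathcal A_t$ and observes $r_t=\langle\theta,x_t\rangle+\eta_t$, where $\eta_t$ is conditionally centered and 1-subgaussian. The regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal A_t}\langle\theta,x-x_t\rangle .$$
The last layer is fitted by ridge regression:
$$M_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=M_t^{-1}\sum_{s<t}r_sx_s .$$
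We take $\lambda=1$ unless stated otherwise, and use the pseudoinverse when $\lambda=0$.

**Definition 1.** A *history-free rule* is a random family of nondecreasing functions $S_t(x,\cdot):\mathbb R\to\mathbb R$, indexed by $t\le T$ and $x\in\mathbb B$, drawn independently of the environment. At round $t$ it plays
$$x_t\in\arg\max_{x\in\mathcal A_t}S_t\big(x,\langle\hat\theta_t,x\rangle\big),$$
breaking ties uniformly at random.

The law of the family may depend on $d,K,T$, and arbitrary dependence across arms and rounds is allowed. Our lower bounds only compare arms from a fixed finite set, so independent noise for every arm raises no measurability issue.

TSDR-P is the rule
$$S_t(x,y)=y+\sqrt{\nu/t}\,\|x\|\,N_{t,x},$$
where $\nu>0$ and the $N_{t,x}$ are independent standard Gaussians. The class also contains $\epsilon$-greedy and Boltzmann exploration with any preset schedule, and perturbation of $\hat\theta_t$ by any data-independent noise.

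We use one classical lower bound [6, Theorem 15.2]. For every algorithm there is a two-armed bandit with unit Gaussian noise on which
$$\mathrm{Regret}_T\ge\sqrt T/27. \tag{1}$$
Its proof uses means in $[0,T^{-1/2}]$, so two orthonormal arms realize it in our setting.

## 3 Proposed Algorithm

Algorithm 1, *Round and Rank* (RR), sorts the predictions into bins of random width. It then chooses within the highest occupied bin by a random ranking of the representations.

**Algorithm 1: RR (Round and Rank)**

**Input:** resolution $\varepsilon>0$.

For $t=1,\dots,T$, make the following draws independently and afresh.

1. Draw $j\in\{0,\dots,L\}$ with probability proportional to $2^{-j}$, and set $\tau=2^j\varepsilon$.
2. Draw $U$ uniformly from $[0,1)$, $\rho$ uniformly from $\{1,2^{-1},\dots,2^{-L}\}$, and $\xi\sim\mathcal N(0,I_d)$.
3. Play according to Definition 1, with
$$S_t(x,y)=\Big\lfloor\frac y\tau+U\Big\rfloor+\frac{\langle\xi,x\rangle}{2\|\xi\|\,(\|x\|+\rho)}. \tag{2}$$

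Scoring takes $\mathcal O(d)$ operations per arm. For small $K$ we use the variant RR-U, which omits the second term of (2) and thus chooses uniformly within the highest bin.

The first term controls the cost of exploration. Since the second term lies in $(-\frac12,\frac12)$, the chosen arm is always predicted to be within $\tau$ of the best. Wider bins are drawn less often, in the spirit of inverse gap weighting [7, 8].

The second term looks for informative arms. Suppose the prediction is accurate on a hyperplane through the origin that contains many arms, and one arm lies at distance $h$ from it. Independent noise selects that arm with probability about $1/K$. Ranking by the angle to a random direction selects it with probability of order at least $h^{(d-2)/2}$, regardless of $K$. The offset $\rho$ prevents very short, uninformative vectors from winning.

## 4 Theoretical Analysis

Let $\beta=1+\sqrt{2\ln T+d\ln(1+T/d)}$.

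**Theorem 1.** *In every environment, RR with $\varepsilon=5d\beta T^{-2/(d+2)}$ satisfies*
$$\mathrm{Regret}_T\le Cd^{3/2}L^{5/2}\,T^{d/(d+2)},$$
*and RR-U with $\varepsilon=2\beta\sqrt{K/T}$ satisfies $\mathrm{Regret}_T\le Cd^{3/2}L^{3/2}\sqrt{KT}$.*

The second rate is familiar from inverse gap weighting and is included for completeness. Our main theorem shows that the smaller of the two rates cannot be improved.

**Theorem 2.** *For all $d,K,T\ge2$, every $\lambda\in[0,1]$, and every history-free rule, there is an environment in which*
$$\mathrm{Regret}_T\ge c\,d^{-7/2}\min\big\{\sqrt{KT},\ T^{d/(d+2)}L^{-2/(d+2)}\big\}.$$
*Its noise is standard Gaussian, and its sequence of arm sets is fixed in advance.*

Theorems 1 and 2 give the rate in the abstract. The dependence on $d$ is polynomial, so $d$ may grow with $T$. For example, with $d=L\ge2$ and $K=T$, every history-free rule has worst-case regret at least $T/\mathrm{polylog}(T)$. Optimism with the same ridge estimate has regret $\sqrt T\,\mathrm{polylog}(T)$ [2]. The case $\lambda=0$ shows that regularization bias is not the cause of this gap.

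The core of Theorem 2 is a geometric fact. A ranking fixed in advance rarely prefers a point just off a random hyperplane to many decoys on it.

**Lemma 1.** *Let $d\ge3$ and $1/T\le\Delta\le1$. There are a finite set $G\subset\mathbb B$, a random unit vector $\theta$, and random points $x^*,x^1,\dots,x^{K-1}\in G$ with*
$$0\le\langle\theta,x^i\rangle\le\frac1{8T},\qquad \frac{\Delta}{2d^{3/2}}\le\langle\theta,x^*\rangle\le\Delta,$$
*such that every function $\sigma:G\to\mathbb R$ satisfies*
$$\mathbb P\Big(\sigma(x^*)>\max_i\sigma(x^i)\Big)\le\frac dK+5d^{3/2}L\,(4\pi\Delta)^{(d-2)/2}. \tag{3}$$

No regularity of $\sigma$ is assumed. The two terms of (3) correspond to the two ways of breaking ties in Section 3. The lemma also explains the exponent. Regression needs about $\Delta^{-2}$ plays of $x^*$ to detect its advantage. With many arms it receives only about $T\Delta^{(d-2)/2}$ plays, and these quantities balance at $\Delta=T^{-2/(d+2)}$.

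## 5 Consequences for TSDR-P

### 5.1 Fixed Representations

TSDR-P cannot benefit from the second term of the minimax rate, and changing the distribution of its independent noise does not help.

**Proposition 1.** *Let $d\ge3$ and $\lambda\in[0,1]$. Consider a history-free rule $S_t(x,y)=y+N_{t,x}$ whose noise is independent across arms, with a law depending on $x$ only through $\|x\|$. In some environment,*
$$\mathrm{Regret}_T\ge c\,d^{-3/2}\min\{\sqrt{KT},\,T\}.$$

For $d=3$ and $K=T$, the worst-case regret is thus linear for TSDR-P, $\tilde\Theta(T^{3/5})$ for the best history-free rule, and $\tilde\Theta(\sqrt T)$ with the design matrix. These separations require $K$ to grow with $T$.

### 5.2 Trained Representations

The authors of [1] suggest that training may store the missing history in the representation. To examine this, let the arms be raw contexts in $\mathbb B\subset\mathbb R^d$, and let $w_t$ be the weights of an arbitrary network.

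**Assumption 1.** *As long as all observed rewards are zero, $w_t=w_1$.*

Suppose that the initial network outputs zero, and that the objective is the squared loss plus a positive multiple of $\|w-w_1\|^2$, as in [1, Algorithm 3]. Then the assumption holds for both exact minimization and gradient descent. It need not hold for optimistic initialization or for the cross-entropy loss.

We now allow arbitrary scores $S_t(x,w_t)$, which may read all the weights and need not be monotone in anything. The random functions $S_t$ and the initialization $w_1$ are jointly independent of the environment, and ties are broken uniformly.

**Theorem 3.** *For each $d\ge3$ there are $c_d,T_d>0$ with the following property. Under Assumption 1, for every such learner and every $T\ge T_d$, there are $\theta\in\mathbb B$ and a fixed set of at most $T$ arms, with Bernoulli rewards of mean $\langle\theta,x\rangle$, on which*
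$$\mathrm{Regret}_T\ge c_d\,T^{1-2/d}L^{-2/d}.$$

For $d\ge5$, this rules out a $\tilde{\mathcal O}(\sqrt T)$ bound with polylogarithmic dependence on the number of arms, whatever the width and depth of such a network. We do not claim that this exponent is tight.

## 6 Related Work

Linear optimism and linear Thompson Sampling [2, 3] scale exploration by a design matrix, as do their neural versions [9, 10] and the theoretical variant TSDR-T of [1]. Definition 1 abstracts the practical variant in [1].

Inverse gap weighting [7, 8] explores using predictions alone, at the cost of a factor $\sqrt K$. Foster et al. [4] and Zhu et al. [5] remove this factor for linear rewards by optimizing jointly over the current arms. Theorem 2 shows that separate monotone scoring cannot replace this joint computation. The proof of Theorem 1 follows the scheme of [8], which charges regret to squared prediction error. Its new ingredient is the ranking in (2). Discretizing the ball and applying a $\sqrt{KT}$ bound would give only the exponent $(d+1)/(d+2)$.

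The closest negative results we know concern particular rules. Cesa-Bianchi et al. [11] show that Boltzmann exploration with monotone schedules is suboptimal, and Dann et al. [12] study when $\epsilon$-greedy succeeds. We know of no earlier minimax rate for the class in Definition 1. Perturbed-leader methods can attain $\sqrt T$ regret in linear bandits [13, 14], but they are a different kind of algorithm. In [13], for example, the noise is tailored to the action set, and the loss estimates use the second-moment matrix of the sampling distribution.

Our lower bound borrows two analytic tools. The first is the classical $L^2$ smoothing of the Radon transform [15]. It is closely related to the high-low inequality for incidences, due to Roth and to Guth, Solomon and Wang; see Cohen, Pohoata and Zakharov [16]. The second is the dyadic argument of Rademacher and Menshov for maximal partial sums. To these we add an iteration of positive parts (Lemma 3), which gains the full smoothing exponent while comparing only two parallel hyperplanes. This matters because decoys on further hyperplanes would reveal $\theta$.

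## 7 Conclusion

For monotone history-free scoring of ridge predictions on a fixed representation, the minimax regret is $\min\{\sqrt{KT},T^{d/(d+2)}\}$, up to factors polynomial in $d$ and $\log T$. Dropping the design matrix need not cost much when there are few arms. With polynomially many arms and fixed $d\ge3$, it costs a power of $T$.

Three questions remain open: whether purely additive noise attains this rate, whether the lower bound holds for i.i.d. arm sets, and what the exact exponent is in Theorem 3.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $u$ be a unit vector, let $x^*\in\mathbb B$ satisfy $h=\langle u,x^*\rangle>0$, and let $\rho\in(h/2,h]$. Put $\sigma(x)=\langle\xi,x\rangle/(\|x\|+\rho)$, where $\xi\sim\mathcal N(0,I_d)$. With probability at least $c\,(h/(5d))^{(d-2)/2}$, every $x$ with $\sigma(x)\ge\sigma(x^*)$ satisfies $\langle u,x\rangle\ge h/14$.*

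*Proof.* Write $x^*=hu+\ell u'$, where $u'\perp u$ is a unit vector and $0\le\ell\le1$. Decompose $\xi=\xi_1u+\xi_2u'+\xi'$ orthogonally, and consider the event
$$\xi_1\in[6,7],\qquad\xi_2\in[1,2],\qquad\|\xi'\|^2\le h.$$
Each of the $d-2$ coordinates of $\xi'$ has absolute value at most $\sqrt{h/d}$ with probability at least $\sqrt{h/(5d)}$. The event therefore has at least the stated probability.

On this event, $n=(\xi_2^2+\|\xi'\|^2)^{1/2}$ satisfies $1\le n\le\xi_2+h/2\le5/2$. Since $\|x^*\|+\rho\le\ell+2h$,
$$n(\|x^*\|+\rho)\le\xi_2\ell+h/2+5h\le\xi_2\ell+\xi_1h=\langle\xi,x^*\rangle.$$
Thus $\sigma(x^*)\ge n$. If $\sigma(x)\ge\sigma(x^*)$, then
$$n(\|x\|+\rho)\le\langle\xi,x\rangle\le\xi_1\langle u,x\rangle+n\|x\|.$$
Hence $\langle u,x\rangle\ge n\rho/\xi_1\ge h/14$. ∎

Let $\delta_t=\theta-\hat\theta_t$. We use two facts from [2, Theorem 2 and Lemmas 10–11]. With probability at least $1-1/T$, we have $\|\delta_t\|_{M_t}\le\beta$ for all $t\le T$. Also, $\sum_t\|x_t\|^2_{M_t^{-1}}\le2d\ln(1+T/d)$ always holds.

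Call round $t$ *good* if $\|\delta_t\|_{M_t}\le\beta$. This is determined before the round begins. The other rounds contribute at most $2$ to the regret, and Cauchy–Schwarz gives
$$\sum_{t\text{ good}}\langle\delta_t,x_t\rangle^2\le\mathcal E:=2d\beta^2L. \tag{4}$$

Fix a good round, and let $\mathbb E_t$ condition on the past and on $\mathcal A_t$. Let $x^*$ be an optimal arm and $\hat x$ an arm with the largest prediction. Put
$$e=\langle\delta_t,x^*\rangle\le\|\delta_t\|\le\beta,\qquad g=\langle\hat\theta_t,\hat x-x^*\rangle\ge0.$$
Both algorithms play an arm in the bin of $\hat x$, so
$$\langle\theta,x^*-x_t\rangle\le(e-g)+\tau+|\langle\delta_t,x_t\rangle|,\qquad\mathbb E_t\tau\le(L+1)\varepsilon. \tag{5}$$
We claim that, for a number $\Gamma$ given below,
$$e-g\le\varepsilon+\Gamma\,\mathbb E_t\langle\delta_t,x_t\rangle^2. \tag{6}$$

We may assume $e>\varepsilon$ and $e>g$. Both choices of $\varepsilon$ satisfy $2^L\varepsilon\ge2\beta$, so one possible value of $\tau$ lies in $[2e,4e)$. It is drawn with probability at least $\varepsilon/(2\tau)\ge\varepsilon/(8e)$. Given this value, $x^*$ and $\hat x$ share a bin with probability $1-g/\tau\ge1/2$. Thus $x^*$ is in the highest bin with probability at least $\varepsilon/(16e)$, and this event is independent of $(\rho,\xi)$.

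On this event RR-U plays $x^*$ with probability at least $1/K$. So (6) holds with $\Gamma=16K/\varepsilon=8\sqrt{KT}/\beta$.

For RR, take $u=\delta_t/\|\delta_t\|$. Then
$$1\ge h=e/\|\delta_t\|\ge\varepsilon/\beta=5dT^{-2/(d+2)}\ge2^{-L},$$
so $\rho\in(h/2,h]$ with probability $1/(L+1)$. When $x^*$ is in the highest bin, $\sigma(x_t)\ge\sigma(x^*)$. On the event of Lemma 2, this implies $\langle\delta_t,x_t\rangle\ge e/14$. Therefore
$$\mathbb E_t\langle\delta_t,x_t\rangle^2\ge\frac{\varepsilon}{16e}\cdot\frac{c\,T^{-(d-2)/(d+2)}}{L+1}\cdot\frac{e^2}{196},$$
and (6) holds with $\Gamma=CL\,T^{d/(d+2)}/(d\beta)$.

Summing (5) and (6) over good rounds and using (4) gives
$$\mathrm{Regret}_T\le2+(L+2)\varepsilon T+\Gamma\mathcal E+\sqrt{T\mathcal E}.$$
Both bounds follow from $\beta\le C\sqrt{dL}$. ∎

### A.2 A One-Sided Inequality for the Radon Transform

Let $m\ge1$. For a bounded Borel function $f$ with bounded support in $[0,1]^m\times\mathbb R$, define
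$$Rf(a,b)=\int_{[0,1]^m}f\big(y,\,b+\langle a,y\rangle\big)\,dy,\qquad(a,b)\in[0,1]^m\times\mathbb R.$$
Unless otherwise indicated, $L^2$ norms are over $[0,1]^m\times\mathbb R$.

**Lemma 3.** *If $f\ge0$ and $\Delta>0$, there is a function $E_f\ge0$ such that, for all $(a,b)$,*
$$Rf(a,b+\Delta)\le m\,Rf(a,b)+E_f(a,b),\qquad\|E_f\|_2\le(4\pi\Delta)^{m/2}\|f\|_2.$$

*Proof.* Define the shift $Dg(v,z)=g(v,z-\Delta)$ and the one-coordinate transforms
$$R_ig(v,z)=\int_0^1g(v_1,\dots,v_{i-1},y,v_{i+1},\dots,v_m,\ z+v_iy)\,dy.$$
These operators preserve nonnegativity, each $R_i$ commutes with $D$, and $R=R_m\cdots R_1$.

We first show that
$$\|(I-D)R_ig\|_2^2\le4\pi\Delta\|g\|_2^2. \tag{7}$$
Fix all coordinates other than the $i$th and the last, and extend $g$ by zero to $\mathbb R^2$. Let $\hat g(\alpha,\kappa)=\iint g(y,z)\exp(-\mathrm i\alpha y-\mathrm i\kappa z)\,dy\,dz$. The Fourier transform of $R_ig(a,\cdot)$ at $\kappa$ is $\hat g(-\kappa a,\kappa)$. By Plancherel's theorem and the substitution $\alpha=-\kappa a$,
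$$\iint_{\mathbb R^2}|(I-D)R_ig|^2=\frac1{2\pi}\iint\frac{|1-\exp(-\mathrm i\kappa\Delta)|^2}{|\kappa|}\,|\hat g(\alpha,\kappa)|^2\,d\alpha\,d\kappa.$$
The fraction inside the integral is at most $2\Delta$, and $\iint|\hat g|^2=4\pi^2\iint|g|^2$. Integrating over the fixed coordinates gives (7).

Now set $F_0=g_0=f$ and
$$F_i=R_iF_{i-1},\qquad g_i=\big((I-D)R_ig_{i-1}\big)_+ .$$
By (7), $\|g_m\|_2\le(4\pi\Delta)^{m/2}\|f\|_2$. We claim that
$$0\le g_i\le F_i\le i\,DF_i+g_i.$$
This is clear for $i=0$. If it holds for $i-1$, then $g_i\le R_ig_{i-1}\le F_i$, and
$$F_i\le(i-1)DF_i+R_ig_{i-1}\le(i-1)DF_i+DR_ig_{i-1}+g_i\le i\,DF_i+g_i.$$
To finish, evaluate the claim for $i=m$ at $(a,b+\Delta)$, and put $E_f(a,b)=g_m(a,b+\Delta)$. ∎

### A.3 Proof of Lemma 1

**Construction.** Let $m=d-2$ and $\omega=1/(8T)$. Partition $\Omega=[0,1)^m\times[0,d)$ into $N=d(8T)^{d-1}$ half-open cubes of side $\omega$. For $P\in\Omega$, let $[P]$ be the lowest corner of its cube, and put
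$$x(P)=\frac{([P],1)}{2d}\in\mathbb R^d.$$
Since $\|([P],1)\|^2\le m+d^2+1\le4d^2$, these points form a finite set $G\subset\mathbb B$.

Draw $a,y^*,y^1,\dots,y^{K-1}$ uniformly from $[0,1)^m$ and $b$ uniformly from $[0,1)$, all independently. Define
$$P^i=(y^i,\ b+\langle a,y^i\rangle),\qquad P^*=(y^*,\ b+\langle a,y^*\rangle+\Delta).$$
These points lie in $\Omega$. Set $x^i=x(P^i)$ and $x^*=x(P^*)$. Let $\theta=n/\|n\|$, where $n=(-a,\,1,\,\omega-b)$ satisfies $1\le\|n\|\le\sqrt d$.

Rounding lowers each coordinate by less than $\omega$. For $P=(y,\,b+\langle a,y\rangle+s)$ we therefore have
$$s\le\langle n,([P],1)\rangle\le s+d\omega.$$
The cases $s=0$ and $s=\Delta$ give the stated bounds on the inner products with $\theta$.

**A bound for all level sets at once.** Order the cubes by decreasing value of $\sigma$. Every set $\{P:\sigma(x(P))>s\}$ is an initial segment in this order. A *block of level $l$* is the union of the cubes numbered $(k-1)2^l+1,\dots,k2^l$, for some $k\ge1$ with $k2^l\le N$. By binary expansion, every initial segment is a disjoint union of blocks, at most one from each level. There are at most $1+\log_2N\le5dL$ levels.

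Apply Lemma 3 to the indicator of each block $J$, and define
$$\psi=\sum_l\Big(\sum_{J\text{ of level }l}E_{\mathbf 1_J}^2\Big)^{1/2}.$$
Summing the inequalities for its blocks shows that every initial segment $A$ satisfies
$$R\mathbf 1_A(a,b+\Delta)\le m\,R\mathbf 1_A(a,b)+\psi(a,b). \tag{8}$$
Blocks of one level are disjoint, $\Omega$ has volume $d$, and $(a,b)$ is uniform on a set of volume one. Hence
$$\mathbb E\,\psi(a,b)\le\|\psi\|_2\le5dL\,(4\pi\Delta)^{m/2}\sqrt d.$$

**The probability of winning.** Condition on $a$, $b$ and the decoys, and apply (8) to
$$A=\{P:\sigma(x(P))>\max_i\sigma(x^i)\}.$$
The left side of (8) is the conditional probability that $x^*$ beats all the decoys. The quantity $R\mathbf 1_A(a,b)$ is the conditional probability that one further independent decoy strictly beats them. Its expectation is at most $1/K$, by exchangeability. Taking expectations in (8) proves (3). ∎

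### A.4 From Rankings to Regret

Consider a random instance, independent of the rule, consisting of a unit vector $\theta$, a set $\mathcal A$ of at most $K$ arms from a fixed finite set $G\subset\mathbb B$, and an arm $x^*\in\mathcal A$. Suppose that, for fixed $0<\gamma\le\Delta\le1$,
$$\gamma\le\langle\theta,x^*\rangle\le\Delta,\qquad|\langle\theta,x\rangle|\le\frac1{8T}\quad\text{for }x\in\mathcal A\setminus\{x^*\}.$$
Implement tie-breaking by independent uniform priorities on $G$ in each round. For $v\in\mathbb R$, let $W_t(v)$ indicate that the rule would select $x^*$ from $\mathcal A$ in round $t$ if every prediction were equal to $v$.

**Lemma 4.** *Let $\lambda\in[0,1]$, and suppose that $\mathbb E\,W_t(v)\le p$ for all $t$ and $v$. If*
$$\gamma\ge212\,d/\sqrt T\qquad\text{and}\qquad pT\Delta^2\le10^{-5}/d,$$
*then $\mathrm{Regret}_T\ge c\gamma T$ in some environment with standard Gaussian noise and arm sets fixed in advance.*

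*Proof.* Note that $T\ge(212d)^2$. Let $T_0=\lfloor T/2\rfloor$. The environment offers:

- the single arm $\theta$ in round 1;
- single arms cycling through an orthonormal basis of $\theta^\perp$ in rounds $2,\dots,T_0$;
- the set $\mathcal A$ in all later rounds.

Each basis vector appears at least $T/(4d)$ times. With $\Pi=I-\theta\theta^\top$, it follows that
$$M_t\succeq\theta\theta^\top+\frac T{4d}\,\Pi\qquad(t>T_0). \tag{9}$$
Put $q=1/(2704d)$ and $v=-27d/\sqrt T$, and define
$$Z_t=\sum_{2\le s<t}\eta_sx_s,\qquad Q_t=\sum_{2\le s<t}\langle\theta,x_s\rangle^2,\qquad W=\sum_{t>T_0}W_t(v).$$

**An event of constant probability.** Condition on $\eta_1\in[-3,-2]$, so that $r_1\in[-2,-1]$. This event has probability above $0.02$ and is independent of the instance, the rule, and the later noise. With conditional probability at least $3/4$, the following three statements all hold.

1. $\|Z_t\|\le4\sqrt T$ for all $t\le T$. By Doob's maximal inequality, this fails with probability at most $1/16$.
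2. $|\langle\theta,Z_t\rangle|\le1/4$ whenever $Q_t\le q$. The martingale with increments $\eta_s\langle\theta,x_s\rangle\mathbf 1\{Q_{s+1}\le q\}$, $s\ge2$, has variance at most $q$, because $Q_{s+1}$ is determined before $\eta_s$. So this fails with probability at most $16q\le1/16$.
3. $W\Delta^2\le q/2$. By Markov's inequality, this fails with probability at most $2pT\Delta^2/q\le1/8$.

We work on this event from now on.

**The predictions.** Consider $t>T_0$ with $Q_t\le q$. The error $\delta_t=\theta-\hat\theta_t$ satisfies $M_t\delta_t=(\lambda-\eta_1)\theta-Z_t$. By (9),
$$\|\delta_t\|_{M_t}\le\tfrac{17}4+8\sqrt d\le13\sqrt d,\qquad\|\Pi\hat\theta_t\|=\|\Pi\delta_t\|\le\frac{26d}{\sqrt T}.$$
Taking the inner product of the normal equations with $\theta$ gives
$$(1+\lambda)\langle\theta,\hat\theta_t\rangle=r_1+\langle\theta,Z_t\rangle+\sum_{2\le s<t}\langle\theta,x_s\rangle\langle\delta_t,x_s\rangle.$$
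The last sum has absolute value at most $\sqrt{Q_t}\,\|\delta_t\|_{M_t}\le1/4$. Hence $\langle\theta,\hat\theta_t\rangle\in[-5/2,-1/4]$. For every $x\in\mathcal A\setminus\{x^*\}$, we obtain
$$\langle\hat\theta_t,x^*\rangle\le-\frac\gamma4+\frac{26d}{\sqrt T}\le v\le-\frac5{16T}-\frac{26d}{\sqrt T}\le\langle\hat\theta_t,x\rangle.$$
Replacing all predictions by $v$ can only raise the score of $x^*$ and lower the other scores. Therefore $x_t=x^*$ implies $W_t(v)=1$.

**Induction.** We have $Q_{T_0+1}=0$. If $Q_t\le q$, the last implication holds in all rounds from $T_0+1$ to $t$, because $Q$ is nondecreasing. Then
$$Q_{t+1}\le W\Delta^2+\frac1{64T}\le q.$$
So the implication holds in every round after $T_0$, and $x^*$ is played in at most $W\le q/(2\gamma^2)\le T/4$ of these rounds.

At least $T/4$ rounds thus have regret at least $\gamma-1/(8T)\ge\gamma/2$. Since the regret of every round is nonnegative, the regret averaged over instances is at least $0.02\cdot\frac34\cdot\gamma T/8$. Some instance has at least this regret. ∎

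### A.5 Proofs of Theorem 2, Proposition 1 and Theorem 3

**Proof of Theorem 2.** For $d=2$, use (1). For $d\ge3$, set
$$\Delta=\frac{c_1}d\min\big\{\sqrt{K/T},\ (TL)^{-2/(d+2)}\big\},\qquad\gamma=\frac\Delta{2d^{3/2}},$$
where $c_1\le1/(4\pi)$ is a small absolute constant. It suffices to prove $\mathrm{Regret}_T\ge c\gamma T/d$. If $\gamma<212d/\sqrt T$, this follows from (1).

Otherwise $\Delta\ge1/T$, and we take the instance of Lemma 1 with $\mathcal A=\{x^*,x^1,\dots,x^{K-1}\}$. The arm $x^*$ differs from every decoy because its mean is larger. For fixed $t$ and $v$, the scores $S_t(\cdot,v)$ and the priorities define a strict ranking of $G$ that is independent of the instance. So $\mathbb E\,W_t(v)\le p$, where $p$ is the right side of (3). Moreover,
$$pT\Delta^2\le\frac{c_1^2}d+5d^{3/2}\Big(\frac{4\pi c_1}d\Big)^{(d+2)/2}\le\frac{c_1^2+5(4\pi c_1)^{5/2}}d\le\frac{10^{-5}}d$$
for small enough $c_1$. Lemma 4 completes the proof. ∎

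**Proof of Proposition 1.** Set $\gamma=\Delta=\min\{1,\sqrt{10^{-5}K/(dT)}\}$. Again it suffices to prove $\mathrm{Regret}_T\ge c\gamma T/d$, and (1) handles the case $\gamma<212d/\sqrt T$.

Otherwise fix a unit vector $\theta$. Let $\mathcal A$ consist of a unit vector $x^*$ with $\langle\theta,x^*\rangle=\Delta$ and $K-1$ distinct unit vectors in $\theta^\perp$, which exist because $d\ge3$. When all predictions are equal, the $K$ scores are i.i.d. Hence Lemma 4 applies with $p=1/K$. ∎

**Proof of Theorem 3.** Take the instance of Lemma 1 with $K=T$ and $\Delta=c_d'(TL)^{-2/d}$, and offer all its arms in every round. Their means lie in $[0,1]$. Let $p$ be the right side of (3). For $c_d'$ small and $T$ large, both depending only on $d$,
$$pT\Delta\le\frac18,\qquad p\le\frac18,\qquad\frac\Delta{2d^{3/2}}\ge\frac1T.$$

Let $\tilde x_t$ be the arm that the learner would select in round $t$ with weights $w_1$, using the same score functions and priorities. By Lemma 1, $\mathbb P(\tilde x_t=x^*)\le p$. Generate the reward of arm $x$ in round $t$ as $\mathbf 1\{U_t<\langle\theta,x\rangle\}$, where the $U_t$ are independent and uniform on $[0,1]$.

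The expected total reward of the sequence $(\tilde x_t)$ is at most $pT\Delta+1/8\le1/4$. The sequence contains $x^*$ more than $T/2$ times with probability at most $2p\le1/4$. With probability at least $1/2$, it therefore earns no reward and contains at least $T/2$ plays of decoys.

On that event, Assumption 1 and induction give $w_t=w_1$ and $x_t=\tilde x_t$ for all $t$. Each play of a decoy costs at least $\Delta/(4d^{3/2})$. The regret averaged over instances is thus at least $T\Delta/(16d^{3/2})$, and some instance has at least this regret. ∎
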